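# ON COMPUTING GENERIC DECOMPOSITIONS IN MULTILINEAR RANK $(1,L_r,L_r)$ TERMS BEYOND LINEAR TOTAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact algebraic algorithm that decomposes a generic sum of $R$ tensors of multilinear rank $(1,L_r,L_r)$ and format $I\times J\times K$. The sizes $L_r$ may be unequal and unknown. Let $I\ge R$, $J=K=n$, $R\le n/4$ and $L_r\le n/2$. Then the cost is polynomial whenever $R\max L_r=O(n)$, and also whenever $R=O(\log n)$. The total size $\sum L_r$ can thus reach order $n\log n$, whereas earlier methods of polynomial cost for large blocks stop near $n$. The algorithm also covers $I<R$, provided that any $R-I+1$ of the sizes have a sufficiently small sum. It rests on a degree bound, of optimal order, for the annihilator of a linear matrix with low-rank coefficients. For blocks of size proportional to $n$, over a large finite field and under a MinRank hardness hypothesis, we show that order $\log n$ is the largest number of terms that any polynomial-time algorithm can handle.

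## 1. Introduction.

### 1.1. Content of the paper.

The decomposition in rank-$(1,L_r,L_r)$ terms, due to De Lathauwer [4], separates a mixture of low-rank matrices into its sources. Its use depends on two questions: whether the data determine the terms, and whether the terms can be found.

Yang et al. [14] study the first question geometrically. For $I\ge R$, their criterion, which goes back to [5], asks that the span of the slices contain no unexpected matrix of low rank. They relate it to the trisecant lemma and derive generic uniqueness statements, the one for general $R$ assuming $K\ge\sum L_r$. They suggest numerical algebraic geometry for small instances. Domanov and De Lathauwer [7] later proved generic uniqueness for equal sizes $L$ whenever $R\le\min\{I,(J-L)(K-L)\}$.

Much less is known about the second question. The eigenvalue algorithms collected in [7, Table 1.1] are of two kinds. Those of the first kind require
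$$\max\{J,K\}>\sum L_r-\min L_r.$$
The recent algorithm of Koiran and Oliveira [10] also works in an undercomplete setting. Those of the second kind linearize all minors of order $L+1$ (see also [8]), at a cost exponential in $L$. General polynomial system solving costs $(JK)^{O(R)}$. For generic rank-one terms in format $n\times n\times n$, Kothari, Moitra and Wein [11] reach rank $(2-\varepsilon)n$, and show that a broad class of flattening methods stops at linear rank.

We show that large block terms can be computed beyond any linear bound on the total size. No factor matrix needs to have full column rank. A reduction from MinRank then locates the computational threshold for blocks of proportional size.

We use the linearization of Kipnis and Shamir [9]. For random MinRank instances with one planted solution, its degree and that of its variants are analyzed in [13, 1]. For matrices of general linear forms, the relevant algebra is classical [2]. Our matrices are far from general: every coefficient has low rank, and smaller blocks create nonreduced or positive-dimensional sets of unwanted solutions. The new ingredients are a degree bound that holds in their presence and a way to isolate the wanted solutions. Multiplication matrices were used for rank-one terms in [12]. The recovery of the first factor from its hyperplane arrangement follows an idea of [6].

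### 1.2. Definitions.

The field $\mathbb K$ is $\mathbb R$, $\mathbb C$ or $\mathbb F_q$. We assume $I,R\ge2$, and write $[R]=\{1,\dots,R\}$ and $L_S=\sum_{r\in S}L_r$.

**Definition 1.1.** A *decomposition in rank-$(1,L_r,L_r)$ terms* is an expression
$$\mathcal X=\sum_{r=1}^R a_r\otimes X_r,\qquad X_r=B_rC_r^T,\tag{1}$$
with $a_r\in\mathbb K^I$, $B_r\in\mathbb K^{J\times L_r}$, $C_r\in\mathbb K^{K\times L_r}$ and $L_r\geq1$. Its *total size* is $\sum L_r$. It is *essentially unique* if every expression (1) for $\mathcal X$ has the same terms, up to order. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the entries of the factors.

**Definition 1.2.** For $x\in\mathbb K^I$ put
$$\mathcal X(x)=\sum_r(a_r^Tx)X_r.$$
This is a combination of the slices of $\mathcal X$, so it is available without the decomposition. The *support* of $x$ is $\{r:a_r^Tx\ne0\}$. Set
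$$I_0=\min\{I,R\},\qquad m=R-I_0+1.$$
For generic $a_r$, the smallest nonempty supports have $m$ elements.

**Definition 1.3.** An *operation* is an arithmetic operation in $\mathbb K$, a zero test, or the computation of the roots in $\mathbb K$ of a univariate polynomial given by its coefficients. The last is an eigenvalue problem. Over $\mathbb F_q$ it takes randomized polynomial time.

**Definition 1.4.** The *decisional MinRank problem* over $\mathbb F_q$ (see [3]) is to distinguish
$$\Big(M_1,\dots,M_k,\ \sum_i z_iM_i+UV^T\Big)$$
from a uniform $(k+1)$-tuple of $J\times K$ matrices. Here the matrices $M_i$, the scalars $z_i$, $U\in\mathbb F_q^{J\times L}$ and $V\in\mathbb F_q^{K\times L}$ are independent and uniform. The *advantage* of a test is the absolute difference of its two acceptance probabilities. We write $\operatorname{Adv}(k,L;\tau)$ for the largest advantage of a Boolean circuit of size $\tau$.

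For $I\le R$, a *random decomposition* (1) over $\mathbb F_q$ has independent uniform $B_r,C_r$, and an independent matrix $[a_1\cdots a_R]$ that is uniform among those of rank $I$.

### 1.3. Main results.

**Theorem 1.5.** *Let $\Lambda$ and $p$ be positive integers such that $L_S\le\Lambda$ whenever $|S|=m$, and*
$$J>\Lambda,\qquad K\ge\Lambda+2pR.$$
*If $I<R$, assume also that $L_S\le K$ whenever $|S|=m+1$. Put $d=\lfloor\Lambda/p\rfloor+m$.*

*There is an algorithm which, given $\mathcal X,R,\Lambda,p$, returns the terms of a generic decomposition (1) in*
$$\left(IJK\binom{I_0+d}{d}\right)^{O(1)}$$
*operations. Over $\mathbb R$ and $\mathbb C$, the generic decomposition is essentially unique. Over $\mathbb F_q$, the algorithm fails for at most a fraction $K^{O(R)}/q$ of the factors. The implied constants are absolute.*

**Corollary 1.6.** *The terms of a generic decomposition can be computed at the following costs.*

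*(a) If $I\ge R$, $4R\le K$, and $L=\max L_r$ satisfies $L<J$, $2L\le K$ and $RL\le cK$, the cost is $(IJK)^{O(c+1)}$.*

*(b) Let $0<\varepsilon<1$ and $2R\le\varepsilon K$. Suppose that any $m$ sizes have sum less than $J$ and at most $(1-\varepsilon)K$. If $I<R$, suppose also that any $m+1$ sizes have sum at most $K$. Then the cost is $(2/\varepsilon)^{O(R)}(IJK)^{O(1)}$.*

**Example 1.** Take $R\le L/2$ terms of size $L$, in format $R\times(L+1)\times2L$ or $(R-1)\times3L\times3L$. The cost is $2^{O(R)}L^{O(1)}$, which is polynomial up to total size of order $L\log L$. In the second format, no factor matrix has full column rank once $R\ge4$.

The algebraic statement behind Theorem 1.5 is the following.

**Theorem 1.7.** *Let $P=\mathbb K[y_1,\dots,y_R]$, and let $X(y)=\sum y_rB_rC_r^T$ with generic $B_r\in\mathbb K^{\ell\times L_r}$ and $C_r\in\mathbb K^{K\times L_r}$. Let $M$ be the quotient of $P^\ell$ by the submodule generated by the columns of $X(y)$.*

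*(a) Suppose that $\emptyset\ne S\subsetneq[R]$, $\ell=L_S+1$ and $K\ge L_S+2pR$, where $p$ is a positive integer. Put*
$$f_S=\prod_{r\in S}y_r^{\lceil L_r/p\rceil}.$$
*Then $y_sf_SM=0$ for every $s\notin S$.*

*(b) Suppose that $K>\ell$ and $\lceil K/R\rceil\le\min L_r$. Then every nonzero form annihilating $M$ has degree greater than $\ell/\lceil K/R\rceil-1$.*

For equal sizes $L$, with $\ell=L+1$ and $\max\{2L,4R\}\le K\le RL$, the least degree of an annihilating form therefore lies between $RL/(2K)-1$ and $8RL/K+2$. The maximal minors, in contrast, have degree $L+1$.

In the other direction we prove the following reduction.

**Theorem 1.8.** *Let $I\le R$, $1\le L\le\min L_r$ and $R\ge k\lceil2J/L\rceil+1$. A circuit of size $\tau$ distinguishes the tensor of a random decomposition over $\mathbb F_q$ from a uniform tensor with advantage at most*
$$R\left(\operatorname{Adv}(k,L;\tau')+2kq^{-J}\right),$$
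*where $\tau'-\tau$ is polynomial in $J,K,\sum L_r$ and $\log q$.*

To obtain a lower bound from it we need an assumption.

**Hypothesis (MR).** Let $J=K=n$ and $q=2^n$. For every $0<\alpha<1$, every $k=k(n)\le n$ with $k/\log n\to\infty$, and every polynomial $\tau$, we have $\operatorname{Adv}(k,\lceil\alpha n\rceil;\tau(n))=n^{-\omega(1)}$.

These values of $k$ and $L$ lie in the range where all known attacks take superpolynomial time [3, Section 3.1]. That paper works over $\mathbb F_2$. We use the corresponding assumption over a large field.

**Corollary 1.9.** *Fix $0<\alpha<\beta<1$. Consider random decompositions over $\mathbb F_{2^n}$ with $I=R\le n$, $J=K=n$ and $\alpha n\le L_r\le\beta n$.*

*(a) If $R=O(\log n)$, the terms can be found in randomized polynomial time with probability $1-o(1)$.*

*(b) If $R/\log n\to\infty$ and (MR) holds, every polynomial-time algorithm finds them with probability $n^{-\omega(1)}$.*

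**Remark 1.** Only Corollary 1.9(b) is conditional. For equal sizes proportional to $n$ and $I\ge R$, generic uniqueness over $\mathbb C$ persists up to order $n^2$ terms [7], far above this threshold.

### 1.4. Outline of the paper.

Section 2 determines the maximal minors of $X(y)$ and proves Theorem 1.7. Section 3 constructs the algorithm and deduces uniqueness. Section 4 contains the reduction from MinRank.

## 2. Algebraic criteria for low-rank combinations.

In this section we may extend $\mathbb K$ to its algebraic closure, since the conclusions are statements about linear systems. We write $\operatorname{col}$ for the column space.

**Lemma 2.1.** *Let $X(y)=\sum y_rB_rC_r^T$ be an $\ell\times K$ matrix, where $B_r$ and $C_r$ have $m_r\ge0$ columns. Every minor of $X(y)$ has degree at most $m_r$ in $y_r$. If $K\ge\ell+R$ and the factors are generic, the minors of order $\ell$ span*
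$$\operatorname{span}\{y^\nu:\ |\nu|=\ell,\ \nu_r\le m_r\text{ for all }r\}.$$

*Proof.* Denote the columns of the factors by $b_{rj}$ and $c_{rj}$. The degree bound follows from the Cauchy–Binet formula. By the same formula, the vector of minors of order $\ell$, with coefficients in $\bigwedge^\ell\mathbb K^K$, is
$$\sum_H y^{\nu(H)}\det(b_{rj})_{(r,j)\in H}\bigwedge_{(r,j)\in H}c_{rj}.$$
Here $H$ runs over the sets of $\ell$ pairs $(r,j)$, and $\nu(H)_r$ counts the pairs with first entry $r$. We must show that the coefficients of the listed monomials are linearly independent. This is an open condition, so one example suffices.

Choose the $b_{rj}$ in general position. Do the same for the $c_{rj}$, together with one auxiliary vector $c_{r,m_r+1}$ for each $r$. Replace $b_{rj}$ by $t^jb_{rj}$. The lowest-order term in $t$ of the coefficient of $y^\nu$ is a nonzero multiple of
$$\omega_\nu=\bigwedge_r\bigwedge_{j\le\nu_r}c_{rj}.$$
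Put $\eta_\nu=\bigwedge_r c_{r,\nu_r+1}$. Since $\ell+R\le K$, we have $\omega_\nu\wedge\eta_\nu\ne0$. If $\nu'\ne\nu$, then $\nu'_r>\nu_r$ for some $r$, so $\omega_{\nu'}\wedge\eta_\nu=0$. Hence the $\omega_\nu$ are independent, and so are the coefficients for general $t$. □

### 2.1. Proof of Theorem 1.7(a).

*Proof.* The idea is to specialize $X(y)$ to a matrix with $p$ small diagonal blocks, whose minors have low degree. Membership in a submodule need not pass from a special matrix to a generic one. We therefore choose multipliers for which the special matrix attains the largest possible dimension.

*Step 1: reductions.* If $L_s\ge\ell$, then $B_sC_s^T$ is a generic $\ell\times K$ matrix. So we may assume $L_s\le\ell$ for all $s$.

We may also assume that $p$ divides $L_r$ for $r\in S$. To see this, enlarge each such $L_r$ by $\delta_r=p\lceil L_r/p\rceil-L_r$, and enlarge $\ell$ by $\delta=\sum_{r\in S}\delta_r$. In a generic enlarged system, a change of basis turns the $\delta$ new columns of the $B_r$ into the last $\delta$ standard vectors. Deleting the last $\delta$ rows then gives a generic system of the original sizes. Its module is a quotient of the enlarged module, and $f_S$ is unchanged.

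From now on $L_r$ and $\ell$ denote the enlarged values. Set
$$m_r=L_r/p\quad(r\in S),\qquad m_s=\lfloor(L_s-1)/p\rfloor\quad(s\notin S),\qquad b=\sum_{r\in S}m_r.$$
Then $\ell=pb+1$, every $m_r$ is at most $b$, and $e_s:=L_s-pm_s$ lies in $[1,p]$ for $s\notin S$. Since $\delta\le p|S|$, the original hypothesis on $K$ gives
$$K\ge p(b+R)+\sum_{s\notin S}e_s.\tag{2}$$

*Step 2: an upper bound for all factors.* Let $\mathcal A$ and $\mathcal B$ be the sets of monomials of degrees $b-1$ and $b$, respectively, whose exponent in each $y_r$ is at most $m_r$. The only member of $\mathcal B$ involving no variable outside $S$ is $f=f_S$.

For $\mu\in\mathcal A$, let $\sigma(\mu)$ be the set of $r$ for which the exponent of $y_r$ in $\mu$ equals $m_r$. If $r\notin\sigma(\mu)$, then $\mu y_r\in\mathcal B$. If $r\in\sigma(\mu)$, then $\mu y_r\notin\mathcal B$, and this monomial determines the pair $(\mu,r)$.

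Let $N(X)$ be the linear span of the columns of $\mu X(y)$, for $\mu\in\mathcal A$. Writing $X_r=B_rC_r^T$, we see that $N(X)$ is contained in
$$W(X)=\bigoplus_{g\in\mathcal B\setminus\{f\}}g\,\mathbb K^\ell\ \oplus\ f\sum_{r\in S}\operatorname{col}X_r\ \oplus\bigoplus_{\mu\in\mathcal A,\ r\in\sigma(\mu)}\mu y_r\operatorname{col}X_r.$$
For every choice of factors,
$$\dim W(X)\le w:=\ell|\mathcal B|-1+\sum_{\mu\in\mathcal A}L_{\sigma(\mu)}.\tag{3}$$

*Step 3: a matrix attaining the bound.* Let $Y(y)=\sum y_rB_r^0(C_r^0)^T$ be a $b\times(b+R)$ matrix whose factors are generic and have $m_r$ columns. Write
$$\mathbb K^\ell=(\mathbb K^b)^{\oplus p}\oplus\mathbb Ku.$$
For $s\notin S$, choose vectors $u_{s1}=u,u_{s2},\dots,u_{se_s}$ that are independent modulo $(\operatorname{col}B_s^0)^{\oplus p}$. This is possible because $L_s\le\ell$.

Let the columns of $X(y)$ be those of $Y(y)^{\oplus p}$, all the vectors $y_su_{si}$, and enough zero columns to make $K$ in total. Inequality (2) allows this. Each coefficient $X_r$ has rank exactly $L_r$.

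First, let $Y'$ be any $b\times b$ submatrix of $Y$. By Lemma 2.1, the entries of $\operatorname{adj}Y'$ lie in the span of $\mathcal A$, and the determinants $\det Y'$ span the same space as $\mathcal B$. The identity $Y'\operatorname{adj}Y'=(\det Y')\mathrm{Id}$ gives
$$g\,(\mathbb K^b)^{\oplus p}\subset N(X)\qquad(g\in\mathcal B).\tag{4}$$

Second, each $g\in\mathcal B\setminus\{f\}$ equals $\mu y_s$ for some $\mu\in\mathcal A$ and $s\notin S$. The column $y_su$ then gives $gu\in N(X)$.

Third, fix $\mu\in\mathcal A$. We have $\sum_{r\in\sigma(\mu)}m_r\le b-1$, so the columns of the $C_r^0$ with $r\in\sigma(\mu)$ are jointly independent. Given $r\in\sigma(\mu)$ and $v\in\operatorname{col}B_r^0$, some constant combination of the columns of $Y$ therefore has the form
$$y_rv+\sum_{j\notin\sigma(\mu)}y_jv_j.$$
Multiply it by $\mu$ and use (4) to remove the sum. This puts $\mu y_rv$ in $N(X)$, in each of the $p$ blocks. Adding the columns $y_ru_{ri}$ when $r\notin S$, we obtain $\mu y_r\operatorname{col}X_r\subset N(X)$.

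These three facts show that $\dim N(X)=w$.

*Step 4: generic factors.* The condition $\dim N(X)\ge w$ is open. By (3), it follows that $N(X)=W(X)$ for generic factors. In particular, $\mu y_r\operatorname{col}X_r$ vanishes in $M$ for all $\mu\in\mathcal A$ and all $r$.

Taking $\mu=f/y_r$ with $r\in S$, we find that $f\operatorname{col}X_r$ vanishes in $M$. The same $\mu$ shows that $fy_s\operatorname{col}X_s$ vanishes for $s\notin S$. Since $L_S+L_s\ge\ell$, the spaces $\operatorname{col}X_r$ with $r\in S\cup\{s\}$ generically span $\mathbb K^\ell$. Hence $fy_sM=0$. □

### 2.2. Proof of Theorem 1.7(b).

*Proof.* Put $\kappa=\lceil K/R\rceil$ and suppose $(e+1)\kappa\le\ell$. We claim that $X(y):P_e^K\to P_{e+1}^\ell$ is generically injective.

Specialize its columns to $y_{r(j)}v_j$, where the $v_j$ are in general position and each variable is used at most $\kappa$ times. The map splits according to the monomials of degree $e+1$. Each piece involves at most $(e+1)\kappa$ of the $v_j$, which are independent. This proves the claim.

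If a nonzero form $F$ of degree $e$ annihilates $M$, then $XG=F\,\mathrm{Id}_\ell$ for a homogeneous polynomial matrix $G$. The matrix $F\,\mathrm{Id}_K-GX$ has degree $e$ and is killed by $X$. It is nonzero because $\operatorname{rank}GX\le\ell<K$. This contradicts the claim. □

## 3. Proof of Theorem 1.5.

The module $M$ may have components that do not correspond to the terms we want. The next lemma produces a short list of candidates without any assumption on those components.

Let $F_1,\dots,F_I$ be matrices of the same size with $D$ columns, and fix an index $i$. For nonempty $\Omega\subset[I]$, call $\xi\in\mathbb K^\Omega$ *active* if there are a column vector $w$ and a row vector $\varphi$ with
$$(F_j-\xi_jF_i)w=0,\qquad\varphi(F_j-\xi_jF_i)=0\quad(j\in\Omega),\qquad\varphi F_iw\ne0.\tag{5}$$

**Lemma 3.1.** *For each $\Omega$ there are at most $D$ active vectors. They can be listed in a number of operations polynomial in $I$ and the size of the matrices.*

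*Proof.* Let $\xi\ne\xi'$ have witnesses $(w,\varphi)$ and $(w',\varphi')$. For $j\in\Omega$,
$$\xi_j\varphi'F_iw=\varphi'F_jw=\xi'_j\varphi'F_iw,$$
so $\varphi'F_iw=0$. The witnesses $w$ of distinct active vectors are therefore independent, which proves the bound. Testing a given $\xi$ amounts to computing two kernels and the pairing between them.

Suppose $\Omega=\{j\}$ and $t$ is active. Let $G=F_j-tF_i$ have rank $\rho$. Choose bases in which $G=\operatorname{diag}(\mathrm{Id}_\rho,0)$, $w$ is basis vector number $\rho+1$, and $\varphi$ is coordinate number $\rho+1$. The leading minor of order $\rho+1$ of $G-zF_i$ is
$$-z\,\varphi F_iw+O(z^2).$$
Thus $\rho$ is smaller than the rank of the pencil over the rational function field. Consequently $t$ is a root of any nonzero minor of the pencil of largest order. Such a minor has degree at most $D$ and is found by fraction-free elimination. This gives at most $D$ candidates for each coordinate.

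Restrictions of active vectors are active. We can therefore add one coordinate at a time, testing at most $D^2$ extensions at each step. □

*Proof of Theorem 1.5.* A superscript $(\ell)$ denotes the first $\ell$ rows of a matrix. Put $X(y)=\sum y_rX_r$. We use the following conditions.

- **(G1)** Any $I_0$ of the $a_r$ are independent.
- **(G2)** For $\sigma\subset[R]$ and $\ell\le\Lambda+1$, the matrices $[B_r^{(\ell)}]_{r\in\sigma}$ and $[C_r]_{r\in\sigma}$ have maximal rank.
- **(G3)** The conclusion of Lemma 2.1, with $m_r=L_r$, holds for $X^{(\ell)}(y)$ for each $\ell\le\Lambda+1$.
- **(G4)** For each $S$ with $|S|=m$, the conclusion of Theorem 1.7(a) holds for $X^{(L_S+1)}(y)$.

They are generic by Section 2, since $K\ge\Lambda+2pR\ge\Lambda+1+R$. We assume them from now on.

*Step 1: compression.* By (G3) with $\ell=1$, the $X_r$ are independent. Hence the first unfolding of $\mathcal X$ has column space $\operatorname{span}\{a_r\}$. After choosing a basis of this space, we may assume $I=I_0$.

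For each $S$ with $|S|=m$, condition (G1) gives exactly one projective point $x_S$ with support $S$. We call these points *vertices*. Their number is
$$\binom Rm=\binom{I+m-1}{m}\le\binom{I+d}{d}.$$

*Step 2: a list containing the vertices.* For each $\ell\le\Lambda+1$, let $\overline M$ be the cokernel of $\mathcal X^{(\ell)}(x)$ over $\mathbb K[x_1,\dots,x_I]$, with its $\ell$ generators in degree zero. Compute, by linear algebra, the maps
$$F_j:\overline M_d\longrightarrow\overline M_{d+1}$$
of multiplication by $x_j$. For each $i$, list the active vectors in $\mathbb K^I$ by Lemma 3.1.

We claim that $x_S$ is listed when $\ell=L_S+1$. Choose a representative $\xi$ and an index $i$ with $\xi_i=1$. Since $\operatorname{rank}\mathcal X^{(\ell)}(\xi)<\ell$, there are $v,u\in\mathbb K^\ell$ with $v^T\mathcal X^{(\ell)}(\xi)=0$ and $v^Tu=1$. Substitute $y_r=a_r^Tx$ and define
$$\varphi(g)=v^Tg(\xi)\quad(g\in\overline M_{d+1}),\qquad w=x_i^{\,d-\deg f_S}f_S\,u\in\overline M_d.$$
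This makes sense because $\deg f_S\le\lfloor\Lambda/p\rfloor+m=d$.

The linear forms vanishing at $\xi$ are spanned by the $y_s$ with $s\notin S$. They kill $w$ by (G4), and $\varphi$ kills their multiples. Finally, $\varphi(x_iw)$ is the value of $f_S$ at $\xi$, which is nonzero. So (5) holds.

*Step 3: recognizing the vertices.* Let $\xi\ne0$ have support $\sigma$. If $L_\sigma\ge\ell$, some monomial listed in Lemma 2.1 involves only variables in $\sigma$. Then $\mathcal X^{(\ell)}(\xi)$ has rank $\ell$ by (G3). If $L_\sigma<\ell$, then (G2) shows that its column space is
$$E_\sigma=\sum_{r\in\sigma}\operatorname{col}B_r^{(\ell)},$$
of dimension $L_\sigma$. It also shows that $E_\sigma$ contains no $\operatorname{col}B_s^{(\ell)}$ with $s\notin\sigma$.

Consequently, when $\operatorname{rank}\mathcal X^{(\ell)}(\xi)<\ell$, the computable linear space
$$\{x:\operatorname{col}\mathcal X^{(\ell)}(x)\subset\operatorname{col}\mathcal X^{(\ell)}(\xi)\}\tag{6}$$
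consists of the vectors supported in $\sigma$. By (G1), its dimension is $|\sigma|-m+1$.

We keep a listed vector exactly when $\operatorname{rank}\mathcal X^{(\ell)}(\xi)<\ell$ and (6) has dimension one. Over all $\ell$, this yields precisely the vertices.

*Step 4: the vectors $a_r$.* Consider the line through two vertices, and let $\sigma$ be the union of their supports. Each $y_r$ with $r\in\sigma$ vanishes at one point of this line. Each vertex on it is a zero of $|\sigma|-m$ of these forms. So the line contains at most $|\sigma|/(|\sigma|-m)$ vertices.

This number is less than $m+1$ if $|\sigma|\ge m+2$. If $|\sigma|=m+1$, the line consists of all points supported in $\sigma$ and contains $m+1$ vertices.

Thus exactly $I-1$ lines through $x_S$ contain $m+1$ vertices. They correspond to the sets $S\cup\{s\}$ with $s\notin S$. The span of $x_S$ and all these lines but the one indexed by $s$ is the hyperplane $a_s^Tx=0$. Running through the vertices, we find all the $a_s$ up to scale and order. Fix representatives of them.

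*Step 5: the matrices $X_r$.* If $m=1$, then
$$X_r=\mathcal X(x_{\{r\}})/(a_r^Tx_{\{r\}}).$$
Let $m\ge2$. By (G2), the row space of $\mathcal X(x_S)$ is $\bigoplus_{s\in S}\operatorname{col}C_s$. Choose a set $\sigma\ni r$ of size $m+1$. By the additional hypothesis, the spaces $\operatorname{col}C_s$ with $s\in\sigma$ are independent. Intersecting the row spaces for $S=\sigma\setminus\{s\}$, $s\in\sigma\setminus\{r\}$, therefore gives $\operatorname{col}C_r$.

Now take $S\ni r$ and split the rows of $\mathcal X(x_S)$ along the known direct sum $\bigoplus_{s\in S}\operatorname{col}C_s$. The component indexed by $r$ is $(a_r^Tx_S)X_r$.

All matrices and lists in these steps have size polynomial in $I,J,K$ and $\binom{I_0+d}{d}$. This proves the cost bound.

*Step 6: uniqueness.* Work over $\mathbb C$. Let $\Pi$ be the irreducible variety of tuples $(a_r\otimes X_r)_r$ with $\operatorname{rank}X_r\le L_r$, and let $\Sigma$ be the sum map. The tuples arising from factors satisfying (G1)–(G4) contain a dense open set $U$. The algorithm shows that two points of $U$ with the same sum differ by a permutation. Hence $\dim\overline{\Sigma(\Pi)}=\dim\Pi$, while $\overline{\Sigma(\Pi\setminus U)}$ has smaller dimension.

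A generic sum avoids the latter set. All its decompositions lie in $U$, so they agree up to order. Real factors are Zariski dense among complex factors, so the real statement follows.

*Step 7: finite fields.* Conditions (G1)–(G3) follow from the nonvanishing of $K^{O(R)}$ nonzero minors, each of degree $K^{O(R)}$ in the factors. Condition (G4) asserts the solvability of $K^{O(R)}$ linear systems. Each has size $K^{O(R)}$ and coefficients of degree at most two in the factors.

A generically solvable system is solvable wherever its coefficient matrix has its generic rank, because the rank of the augmented matrix cannot exceed that value. This is again guaranteed by one nonzero minor. The product of all these minors has degree $K^{O(R)}$, and the Schwartz–Zippel lemma gives the failure bound. □

*Proof of Corollary 1.6.* For (a), take $\Lambda=L$ and $p=\lfloor K/(4R)\rfloor\ge K/(8R)$. Then $d\le8c+1$.

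For (b), take $\Lambda=\min\{J-1,\lfloor(1-\varepsilon)K\rfloor\}$ and $p=\lfloor\varepsilon K/(2R)\rfloor\ge\varepsilon K/(4R)$. Then $d\le5R/\varepsilon$, and $\binom{I_0+d}{d}\le\binom{R+d}{R}\le(17/\varepsilon)^R$. □

## 4. Proof of Theorem 1.8.

*Proof.* We use a standard hybrid argument. Deleting slices reduces the statement to $I=R$.

Let $\mathcal H_r$ be the distribution of the tensor obtained from a random decomposition by replacing $X_1,\dots,X_r$ with independent uniform matrices. Then $\mathcal H_0$ is the given distribution. The distribution $\mathcal H_R$ is uniform, because $[a_1\cdots a_R]$ is invertible.

Fix $r$, and let $(M_1,\dots,M_k,Y)$ be a MinRank instance. Choose disjoint sets $G_1,\dots,G_k\subset[R]\setminus\{r\}$, each of size $\lceil2J/L\rceil$. We sample the $X_s$ with $s\ne r$ so that
$$\sum_{s\in G_i}X_s=M_i\qquad(1\le i\le k).$$
Indices outside the sets $G_i$ are sampled as in $\mathcal H_r$. If $G_i$ contains an index below $r$, sample its other matrices as in $\mathcal H_r$ and obtain that one by subtraction.

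Otherwise, sample $B=[B_s]_{s\in G_i}$ uniformly. It has at least $2J$ columns, so it has rank $J$ except with probability at most $q^{-J}$. When it has rank $J$, the map $C\mapsto BC^T$ is onto. Choose $C=[C_s]_{s\in G_i}$ uniformly among the solutions of $BC^T=M_i$. As $M_i$ is uniform, $C$ is uniform and independent of $B$.

The joint law of the $X_s$ with $s\ne r$ is therefore within total variation distance $kq^{-J}$ of their law in $\mathcal H_r$.

Put $X_r=Y+U'V'^T$, where $U',V'$ are uniform with $L_r-L$ columns. Sample a uniform invertible matrix $[a_1\cdots a_R]$ and form $\sum a_s\otimes X_s$.

If $Y$ is uniform, this has law $\mathcal H_r$, up to the error above. If $Y=\sum z_iM_i+UV^T$, the tensor equals
$$a_r\otimes(UV^T+U'V'^T)+\sum_{s\ne r}a'_s\otimes X_s,$$
where $a'_s=a_s+z_ia_r$ for $s\in G_i$, and $a'_s=a_s$ for the remaining indices. The new first factor is again uniform, invertible and independent of the matrices. So the law is $\mathcal H_{r-1}$, up to the same error.

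The construction consists of linear algebra, and its random choices can be fixed by averaging. A circuit of size $\tau$ therefore distinguishes consecutive hybrids with advantage at most $\operatorname{Adv}(k,L;\tau')+2kq^{-J}$. Summing over $r$ proves the theorem. □

*Proof of Corollary 1.9.* For (a), apply Corollary 1.6(b) with $\varepsilon=1-\beta$. The fraction of exceptional factors is at most $n^{O(\log n)}/2^n$. Conditioning on invertibility of the first factor changes this by a bounded factor.

For (b), set $L=\lceil\alpha n\rceil$ and $k=\lfloor(R-1)/\lceil2/\alpha\rceil\rfloor$. Given an algorithm, accept a tensor when the algorithm returns a correct decomposition in $R$ terms of sizes at most $\beta n$. This can be checked in polynomial time.

For every accepted tensor there is an $x\ne0$ with $\operatorname{rank}\mathcal X(x)\le\beta n$, obtained by solving $a_2^Tx=\dots=a_R^Tx=0$. At most $2^nq^{h(2n-h)}$ matrices of format $n\times n$ have rank at most $h$, as one sees by choosing $h$ spanning rows. A uniform tensor is thus accepted with probability at most
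$$2^nq^{R-(1-\beta)^2n^2}=n^{-\omega(1)}.$$
By Theorem 1.8 and (MR), the tensor of a random decomposition is also accepted with probability $n^{-\omega(1)}$. □

## 5. Conclusion.

Under the size conditions of Corollary 1.6, generic block terms of unequal and unknown sizes can be computed at polynomial cost when their total size is any constant multiple of the dimension. For proportional blocks the total size can reach order $n\log n$. Over $\mathbb F_{2^n}$ and under (MR), this order is optimal.

We have not located the threshold for smaller blocks. For $I=R$, $J=K=n$ and equal sizes $L$, Corollary 1.6(a) reaches $R=O(n/L)$. Theorem 1.8 reaches the range regarded as hard in [3] only when $R$ exceeds $(n/L)^2$ by more than a logarithmic factor. Our algorithm also uses exact arithmetic, and its stability under noise remains open.

## REFERENCES

[1] M. Bardet, M. Bros, D. Cabarcas, P. Gaborit, R. Perlner, D. Smith-Tone, J.-P. Tillich and J. Verbel, Improvements of algebraic attacks for solving the rank decoding and MinRank problems, *ASIACRYPT 2020*.

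[2] D. A. Buchsbaum and D. S. Rim, A generalized Koszul complex. II. Depth and multiplicity, *Transactions of the American Mathematical Society*, **111** (1964), 197–224.

[3] R. Chatterjee, C. Mu and P. N. Vasudevan, Public-key encryption from the MinRank problem, preprint, arXiv:2510.03752.

[4] L. De Lathauwer, Decompositions of a higher-order tensor in block terms, Part II: Definitions and uniqueness, *SIAM Journal on Matrix Analysis and Applications*, **30** (2008), 1033–1066.

[5] L. De Lathauwer, Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms, *SIAM Journal on Matrix Analysis and Applications*, **32** (2011), 1451–1474.

[6] I. Domanov and L. De Lathauwer, Canonical polyadic decomposition of third-order tensors: Reduction to generalized eigenvalue decomposition, *SIAM Journal on Matrix Analysis and Applications*, **35** (2014), 636–660.

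[7] I. Domanov and L. De Lathauwer, On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms, *SIAM Journal on Matrix Analysis and Applications*, **41** (2020), 747–803.

[8] N. Johnston, B. Lovitz and A. Vijayaraghavan, Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond, *FOCS 2023*.

[9] A. Kipnis and A. Shamir, Cryptanalysis of the HFE public key cryptosystem by relinearization, *CRYPTO 1999*.

[10] P. Koiran and R. Oliveira, Tensor decomposition beyond uniqueness, with an application to the minrank problem, preprint, arXiv:2510.26587.

[11] P. K. Kothari, A. Moitra and A. S. Wein, Overcomplete tensor decomposition via Koszul–Young flattenings, preprint, arXiv:2411.14344.

[12] S. Telen and N. Vannieuwenhoven, A normal form algorithm for tensor rank decomposition, *ACM Transactions on Mathematical Software*, **48** (2022).

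[13] J. Verbel, J. Baena, D. Cabarcas, R. Perlner and D. Smith-Tone, On the complexity of "superdetermined" MinRank instances, *PQCrypto 2019*.

[14] M. Yang, D. Che, W. Liu, Z. Kang, C. Peng, M. Xiao and Q. Cheng, On identifiability of 3-tensors of multilinear rank $(1,L_r,L_r)$, *Big Data and Information Analytics*, **1** (2016), 391–401.
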